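\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newenvironment{proof}
{\noindent {\textbf{Proof:}~ }}
{\hfill\rule{2mm}{2mm} \vspace{\parskip} }
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{\bf Approximating Voter Deletion in Weighted $k$-Approval Elections:\\
Edge Cover with Demands below Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When voters have weights, electing a chosen candidate by deleting voters from a
$k$-approval election, or by adding voters to a $k$-veto election, is a covering
integer program with at most $k$ nonzero entries per column. For $k=2$ and
unpriced voters this is an edge cover problem introduced by Lin and later shown to
be NP-complete. To our knowledge, no polynomial-time algorithm has improved on the
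approximation ratio $2$ obtained by treating each rival separately.

We show that this ratio can be beaten. For $k=2$ we give deterministic
polynomial-time algorithms with ratio $5/3+\varepsilon$ for unpriced voters, for
every fixed $\varepsilon>0$, and ratio $1.97$ for arbitrary prices. For arbitrary
$k$ and arbitrary prices we give a randomized polynomial-time algorithm with
expected ratio $\ln k+4.4$. All three results hold for every $0/1$ covering program
of the same column sparsity, with unit costs in the first case. The third removes
the $\ln\ln k$ term from the best previous bound for such programs. We also show
that the unpriced case $k=2$ has no polynomial-time approximation scheme unless
$\mathrm{P}=\mathrm{NP}$. The optimal ratios remain open.
\end{abstract}

\section{\uppercase{Introduction}}

The chair of an election can influence its outcome by deciding who takes part.
Bartholdi, Tovey, and Trick~\cite{BTT92} asked when such control is computationally
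difficult. In many elections, such as those among shareholders, the voters have
different weights. They may also have different prices, which measure the effort
needed to bring them in or keep them away.

Lin~\cite{Lin11} classified most control and bribery problems for $k$-approval and
$k$-veto elections, and found edge cover problems at the border between the easy
and the hard cases. The rivals of the preferred candidate $p$ are the vertices of a
multigraph, and a voter who approves of two rivals is an edge between them. To elect
$p$ by deleting voters, one must choose at each vertex edges whose total weight is
at least that rival's lead. Lin called this problem Simple $b$-Edge Weighted Cover
of Multigraphs and expected it to be solvable in polynomial time. It turned out to
be NP-complete~\cite{FHH15,BT16}.

NP-completeness offers little protection if the chair can come close to the
optimum, so it is natural to study approximation~\cite{FHH15,BCLN}. There is a
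simple way to obtain the ratio $k$: solve the problem for each rival separately and
take the union. With prices, this gives $k+\varepsilon$.

The following example shows what the simple method overlooks. In a $2$-approval
election, three voters of weight $3$ approve of $\{p,p'\}$, $\{x,x'\}$, and
$\{y,y'\}$, and one voter of weight $2$ approves of $\{x,y\}$. Both $x$ and $y$ lead
$p$ by two points. Deleting the heaviest supporter of each takes two deletions,
whereas deleting the last voter takes one. With equal weights, matching theory finds
the best use of such shared voters, even with prices~\cite{Sch03}. With unequal
weights, each vertex carries a knapsack constraint. Whether a light edge is of any
use then depends on the other edges chosen at both of its endpoints.

The same difficulty arises in every covering integer program with two nonzero
entries per column. Pritchard and Chakrabarty~\cite{PC11} showed that these
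programs, with arbitrary costs, are NP-hard to approximate within
$17/16-\varepsilon$. We know of no earlier ratio below $2$, even for Lin's special
case. For the related problem Min-Power Edge Multicover, the ratio $2$ is optimal
under the Unique Games Conjecture~\cite{BN26}.

For $k$ nonzero entries per column, Kolliopoulos and Young~\cite{KY05} obtained the
ratio $O(\log k)$, and the same ratio for weighted control appears in~\cite{FHH15}.
Following work of Chen, Harris, and Srinivasan~\cite{CHS16}, Chekuri and
Quanrud~\cite{CQ19} reached $\ln k+\ln\ln k+O(1)$. The special case of Set Cover
with sets of size at most $k$ has ratio $1+\ln k$~\cite{Chv79}, and is NP-hard to
approximate within $\ln k-O(\ln\ln k)$~\cite{Tre01}.

We prove that every covering program with two nonzero entries per column can be
approximated within a constant below $2$. The idea is to balance two algorithms.
Rounding a linear program wastes about one edge per vertex. A local search over
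small groups of vertices saves about half an edge per vertex relative to twice the
optimum. The first is good when an optimal cover has many edges per vertex, and the
second when it has few. Without prices this gives $5/3+\varepsilon$. With prices, the
relevant quantity is the price of the most expensive optimal edge at each vertex.
The algorithm does not know these prices, and we obtain the weaker ratio $1.97$.

For large $k$, we show that the Set Cover guarantee survives arbitrary weights up
to an additive constant. This follows from a tail bound for a single knapsack
constraint, applied to a configuration linear program.

Several of our tools are borrowed. The potential in the local search is due to
Rosenthal~\cite{Ros73}, and its use in local search follows Traub and
Zenklusen~\cite{TZ22} and Gupta, Lee, and Li~\cite{GLL23}. We count the fractional
variables of a basic solution as Lenstra, Shmoys, and Tardos do~\cite{LST90}. For
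large $k$ we round at random and then repair, as in~\cite{CQ19}, but with a stronger
relaxation and a different analysis.

\section{Table of Results}

The table gives polynomial-time approximation ratios, with the results of this
paper in bold. Each entry applies to constructive control by deleting voters in
weighted $k$-approval, to constructive control by adding voters in weighted
$k$-veto, and to the more general covering problem of Section~\ref{sect:cover}.

\begin{center}
\begin{tabular}{ l || c | c | }
 & Previous ratio & New ratio \\
\hline\hline
$k=2$, unpriced & $2$ & {\boldmath $5/3+\varepsilon$} (Theorem~\ref{thm:unpriced}) \\
\hline
$k=2$, priced & $2+\varepsilon$ & {\boldmath $1.97$} (Theorem~\ref{thm:priced}) \\
\hline
any $k$, priced & $\ln k+\ln\ln k+O(1)$ &
{\boldmath $\ln k+4.4$}, in expectation (Theorem~\ref{thm:general}) \\
\hline
\end{tabular}
\end{center}

In the first row $\varepsilon>0$ is fixed. Theorem~\ref{thm:hard} shows that the
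ratio in that row cannot be made arbitrarily close to $1$ unless
$\mathrm{P}=\mathrm{NP}$.

\section{\uppercase{Preliminaries}}

\subsection{Elections and Control Problems}

Each voter ranks the candidates and has a positive integer weight. In
\emph{$k$-approval}, a voter adds his or her weight to the scores of the $k$
highest-ranked candidates, and the candidates of highest score win. In
\emph{$k$-veto}, a voter adds that weight to the veto totals of the $k$
lowest-ranked candidates, and the candidates of smallest total win. Prices are
nonnegative integers, and a problem is \emph{unpriced} if all prices equal $1$. All
numbers are written in binary.

\begin{description}
\item[Name:] \emph{Weighted $k$-Approval Control by Deleting Voters}
\item[Instance:] A weighted election, a price for each voter, and a candidate $p$.
\item[Task:] Find a cheapest set of voters whose deletion makes $p$ a $k$-approval
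winner.
\end{description}

\begin{description}
\item[Name:] \emph{Weighted $k$-Veto Control by Adding Voters}
\item[Instance:] A weighted election, further voters with weights and prices, and a
candidate $p$.
\item[Task:] Find a cheapest set of the further voters whose addition makes $p$ a
$k$-veto winner, or report that there is none.
\end{description}

\subsection{Covering Problems}\label{sect:cover}

We write $\delta(v)$ for the set of edges incident to a vertex $v$.

\begin{description}
\item[Name:] \emph{$k$-Demand Cover}
\item[Instance:] A set $V$ of vertices with integer demands $b_v\geq 0$, a set $E$
of edges with prices $\pi(e)$, each incident to at most $k$ vertices, and a positive
integer weight $w_v(e)$ for each $v$ and each $e\in\delta(v)$. Parallel edges are
allowed.
\item[Task:] Find a cheapest cover. A set $F\subseteq E$ \emph{satisfies} $v$ if
$\sum_{e\in F\cap\delta(v)}w_v(e)\geq b_v$, and is a \emph{cover} if it satisfies
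every vertex.
\end{description}

This is the general $0/1$ covering program with at most $k$ nonzero entries per
column. Lin's problem is the unpriced case with $k=2$ in which each edge has the same
weight at both endpoints. The priced problem also captures variables with arbitrary
upper bounds, since such a variable can be expanded in binary without changing the
column sparsity.

We assume that $E$ is a cover, as otherwise none exists. Unless stated otherwise, we
remove the vertices of demand zero, so an edge may have fewer than $k$ endpoints.
Throughout, $F^*$ is a fixed optimal cover and $\OPT=\pi(F^*)$. We write $o_v$ for
the least price of a set satisfying $v$. Note that $\sum_v o_v\leq k\cdot\OPT$.

\begin{theorem}\label{thm:reduce}
Both control problems reduce in polynomial time to $k$-Demand Cover. The edges are
voters and keep their prices, every cover is a successful control action, and the
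optimum is unchanged.
\end{theorem}

\begin{proof}
In $k$-approval, restoring a deleted voter who approves of $p$ raises the score of
$p$ at least as much as any other score. So we need only delete voters who do not
approve of $p$, and these become the edges. The vertices are the candidates who beat
$p$, and the demand of each is its lead over $p$. An edge is incident to the vertices
that its voter approves of, with the voter's weight at each.

In $k$-veto, by the same reasoning we need only add voters who do not veto $p$. The
vertices are the candidates whose veto total is below that of $p$, the demands are
the differences, and an edge is incident to the vertices that its voter
vetoes.~\end{proof}

The usual scaling argument lets us assume that prices are small. It does not change
the weights.

\begin{theorem}\label{thm:scale}
For every $\varepsilon>0$, an algorithm with ratio $\rho$ for instances with integer
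prices between $1$ and $|E|/\varepsilon+1$ yields, with at most $|E|$ calls, ratio
$(1+\varepsilon)\rho$ for all instances.
\end{theorem}

\begin{proof}
If the edges of price zero form a cover, output them. Otherwise try each positive
price $P$ as the largest price in $F^*$. Delete the more expensive edges, and skip
$P$ if the remaining set $E'$ is not a cover. Put $u=\varepsilon P/|E'|$ and
$\pi'(e)=\lfloor\pi(e)/u\rfloor+1$. Then $\pi(e)\leq u\pi'(e)\leq\pi(e)+u$. For the
correct $P$, the cover found has price at most
$\rho u\pi'(F^*)\leq\rho(\OPT+\varepsilon P)\leq(1+\varepsilon)\rho\cdot\OPT$.~\end{proof}

With polynomially bounded prices, we can find a cheapest set satisfying $v$, or a
cheapest such set containing a given edge, in polynomial time. The dynamic program
stores the largest weight obtainable at each total price.

\section{Sharing the Price of an Edge}

In this section and the next two, $k=2$. Both of our local searches let every vertex
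hold its own solution, and reward two vertices for using the same edge.

\begin{definition}
A \emph{plan} for $v$ is a vector $z^v\in[0,1]^E$ supported on $\delta(v)$ such that
$\sum_e w_v(e)z^v_e\geq b_v$. We identify sets of edges with $0/1$ vectors.
\end{definition}

Each algorithm declares some of the edges with two endpoints to be \emph{linked}.
For a family $z=(z^v)_{v\in V}$ of nonnegative vectors, with $z^v$ supported on
$\delta(v)$, define the potential
\[
\Psi(z)=\sum_v\sum_{e\in\delta(v)}\pi(e)z^v_e
-\frac12\sum_{e=uv\text{ linked}}\pi(e)z^u_ez^v_e .
\]
Thus a linked edge used by both endpoints counts $3/2$ times its price. For
$e\in\delta(v)$, put $\bar z^v_e=z^u_e$ if $e=uv$ is linked, and $\bar z^v_e=0$
otherwise. The \emph{share} of a vector $y$ with $0\leq y\leq z^v$ is
\[
s_v(y)=\sum_{e\in\delta(v)}\pi(e)\,y_e\,(1-\bar z^v_e/2).
\]
Shares are linear in $y$. A linked edge whose endpoints hold the values $a$ and $b$
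contributes $\pi(e)(a+b-ab)$ to the \emph{total share} $\sum_v s_v(z^v)$. In a family
of plans, therefore, every edge that has value $1$ in some plan contributes at least
its price.

\begin{theorem}\label{thm:exchange}
Let $0\leq y^v\leq z^v$ and $r^v\geq 0$ be supported on $\delta(v)$, for all $v$.
Then, with shares taken with respect to $z$,
\[
\Psi(z-y+r)\leq\Psi(z)-\sum_v s_v(y^v)+\Psi(r).
\]
\end{theorem}

\begin{proof}
The linear terms on the two sides agree. On a linked edge, let $(a,b)$,
$(\alpha,\beta)$, and $(\alpha',\beta')$ be the values of $z$, $y$, and $r$ at the two
endpoints. The remaining terms compare as required, because
\[
(a-\alpha+\alpha')(b-\beta+\beta')\geq(a-\alpha)(b-\beta)+\alpha'\beta'
\geq ab-\alpha b-a\beta+\alpha'\beta'.
\]
Multiply by $-\pi(e)/2$ and sum over the linked edges.~\end{proof}

\section{Unpriced $2$-Approval and $2$-Veto Elections}

In this section all prices equal $1$. Let $d_v=|F^*\cap\delta(v)|$. Since demands
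are positive, $d_v\geq o_v\geq 1$ and $|V|\leq\sum_v d_v\leq 2\,\OPT$. Define
\[
\ell=\sum_v\min(1,d_v/2).
\]
We give one algorithm that loses $\ell$ relative to $\OPT$, and another that gains
almost $\ell/2$ relative to $2\,\OPT$. Neither needs to know $\ell$.

\begin{theorem}\label{thm:lp}
For unpriced $2$-Demand Cover, a cover of size at most $\OPT+\ell$ can be found in
polynomial time.
\end{theorem}

\begin{proof}
Call an edge \emph{full} for $v$ if it satisfies $v$ by itself, and let $V_1$ be the
set of vertices that have a full edge. Split each edge that is full for two vertices
into two copies, one incident to each. Consider the linear program that minimizes
$\sum_e x_e$ subject to $0\leq x_e\leq 1$ and
\[
\sum_{e\text{ full for }v}x_e\geq 1\quad(v\in V_1),\qquad
\sum_{e\in\delta(v)}w_v(e)x_e\geq b_v\quad(v\notin V_1).
\]
We compute a basic optimal solution $x$ and output its support, with copies replaced
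by the original edges. This is a cover.

To bound the value of the program, start from $F^*$ and discard the edges that were
split. This affects only constraints of vertices in $V_1$. For each such constraint
that is not met, add one full edge or copy. If that vertex has $d_v=1$, then its edge
in $F^*$ was discarded, and we credit it with half of that edge. Hence
\[
\sum_e x_e\leq\OPT+\sum_{v\in V_1}\min(1,d_v/2).
\]

Let $\Phi$ be the set of fractional variables. As $x$ is basic, there are $|\Phi|$
tight vertex constraints whose restrictions to $\Phi$ are linearly independent. In
each of these that belongs to $V_1$, the fractional variables sum to $1$. After the
splitting, no variable occurs in two constraints from $V_1$. Therefore
$|\Phi|\leq\sum_{e\in\Phi}x_e+|V\setminus V_1|$, and the support has size at most
$\sum_e x_e+|V\setminus V_1|$. Every vertex outside $V_1$ has $d_v\geq 2$ and
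contributes $1$ to $\ell$, which gives the bound.~\end{proof}

The second algorithm changes the plans of a bounded number of vertices at a time.
Vertices that need many edges cannot be handled by enumeration. We give them
fractional plans, which can be replaced one part at a time.

\begin{theorem}\label{thm:local}
For unpriced $2$-Demand Cover and every fixed integer $K\geq 2$, a cover of size at
most $(2+8/K)\OPT-\ell/2$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Call $v$ \emph{small} if $o_v\leq K$ and \emph{large} otherwise. An edge is linked if
it has two endpoints and at least one is small.

\medskip\noindent\emph{The algorithm.}
Small vertices hold $0/1$ plans, initially of minimum size. Large vertices always
hold plans that minimize $\Psi$ given the plans of the small ones. No linked edge
joins two large vertices, so each large vertex solves its own fractional knapsack
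problem, with costs $1$ and $1/2$. We take a solution with at most one fractional
entry. As the costs are positive, it meets the demand with equality.

A \emph{move} gives new plans, of at most $K^2$ edges each, to at most $2K^3$ small
vertices, and then recomputes the large plans. We make moves as long as one lowers
$\Psi$ by at least $1/K$. There are polynomially many moves to try, and
$0\leq\Psi\leq 2|E|$, so this takes polynomial time.

Let $z$ be the final family. We output the union of its supports, which is a cover.
Each edge of this union either has value $1$ in some plan or is the fractional entry
of a large vertex. At most $2\,\OPT/K$ vertices are large, so the output has size at
most
\begin{equation}\label{eq:output}
\sum_v s_v(z^v)+2\,\OPT/K .
\end{equation}

\medskip\noindent\emph{Dividing the optimal cover.}
Call a small vertex \emph{ordinary} if $d_v\leq K^2$. Consider the multigraph that
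$F^*$ induces on the ordinary vertices. We partition its vertices into connected
\emph{pieces}. A component with fewer than $K$ vertices is a piece. In any other
component, root a spanning tree, and repeatedly remove a vertex with all its
descendants, choosing a smallest such subtree with at least $K$ vertices. This
subtree has at most $1+K^2(K-1)\leq K^3$ vertices. The fewer than $K$ vertices left at
the end join the last subtree removed. Every piece has at most $2K^3$ vertices.

Call an edge of $F^*$ \emph{inner} if it touches exactly one piece, and let $I$ be the
number of inner edges. A piece $X$ with $|X|\geq K$ is connected, so it has at least
$(1-1/K)|X|$ inner edges. A smaller piece is a whole component, so every edge of $F^*$
touching it is inner, and there are at least $\sum_{v\in X}d_v/2$ of these. Vertices
that are not ordinary have $d_v>K$, so they number at most $2\,\OPT/K$. Hence
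\begin{equation}\label{eq:inner}
I\geq\ell-|V|/K-2\,\OPT/K\geq\ell-4\,\OPT/K .
\end{equation}

\medskip\noindent\emph{Dividing the large plans.}
Let $v$ be large and put $D=F^*\cap\delta(v)$. The plan $z^v$ has weight exactly
$b_v$, and $D$ has weight at least $b_v$. So the weight of $z^v$ outside $D$ is at most
$\sum_{e\in D}(1-z^v_e)w_v(e)$. We can therefore distribute the part of $z^v$ outside
$D$ among the edges of $D$ and write
\[
z^v=\sum_{e\in D}y^{v,e},
\]
where $y^{v,e}\geq 0$ equals $z^v_e$ on $e$, vanishes on $D\setminus\{e\}$, and has
weight at most $w_v(e)$. Replacing any collection of the parts $y^{v,e}$ by the unit
vectors of their edges $e$ gives another plan for $v$.

\medskip\noindent\emph{Bounding the total share.}
We apply Theorem~\ref{thm:exchange} separately to each of the following changes of $z$.
\begin{enumerate}
\item For a piece $X$, replace the plan of every $v\in X$ by $F^*\cap\delta(v)$. Also,
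for every edge $e\in F^*$ joining $X$ to a large vertex $v$, replace $y^{v,e}$ by $e$.
The corresponding move, which recomputes the large plans optimally, lowers $\Psi$ at
least as much as this change. So the shares removed total at most $\Psi(r)+1/K$, where
$r$ is the family inserted.
\item For a small vertex $v$ that is not ordinary, replace its plan by one of minimum
size. By the same argument, $s_v(z^v)\leq K+1/K\leq d_v/K+1/K$.
\item For a part $y^{v,e}$ not used in the first group, replace it by $e$. Since $z^v$
is optimal, $s_v(y^{v,e})\leq 1$.
\end{enumerate}
Every small plan and every part of a large plan is removed exactly once, so the left
sides of these inequalities add up to the total share.

On the right sides in the first and third groups, each edge of $F^*$ contributes at
most $1$ per endpoint. An inner edge contributes at most $3/2$ in total. Indeed, either
it is inserted at only one endpoint, or it is linked and inserted at both endpoints
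in the same change. The first two groups contain at most $|V|$ changes. Thus
\[
\sum_v s_v(z^v)\leq 2\,\OPT-\frac I2+\frac1K\sum_v d_v+\frac{|V|}K
\leq\Bigl(2+\frac4K\Bigr)\OPT-\frac I2 .
\]
Together with (\ref{eq:output}) and (\ref{eq:inner}), this proves the
theorem.~\end{proof}

\begin{theorem}\label{thm:unpriced}
For every fixed $\varepsilon>0$, unpriced $2$-Demand Cover can be approximated within
$5/3+\varepsilon$ in deterministic polynomial time. The same holds for the unpriced
cases of weighted $2$-approval control by deleting voters and weighted $2$-veto control
by adding voters.
\end{theorem}

\begin{proof}
Run both algorithms with $K=\max(2,\lceil 6/\varepsilon\rceil)$. The smaller cover has
size at most
\[
\frac13(\OPT+\ell)+\frac23\Bigl(\Bigl(2+\frac8K\Bigr)\OPT-\frac\ell2\Bigr)
=\Bigl(\frac53+\frac{16}{3K}\Bigr)\OPT .
\]
The statements about elections follow from Theorem~\ref{thm:reduce}.~\end{proof}

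\section{Priced $2$-Approval and $2$-Veto Elections}

Until Theorem~\ref{thm:priced}, we assume that prices are polynomially bounded
positive integers. We also discard edges without endpoints, and give each edge with
one endpoint a new second endpoint of demand zero. Define
\[
C_v=\pi(F^*\cap\delta(v)),\qquad
\beta_v=\max\{\pi(e): e\in F^*\cap\delta(v)\},
\]
with $\beta_v=0$ if the set is empty. Then $o_v\leq C_v$ and $\sum_v C_v=2\,\OPT$. The
role of $\ell$ is now played by $\sum_v\beta_v$. We begin with a local search whose
moves are stars of unbounded size.

\begin{theorem}\label{thm:stars}
Under these assumptions, a cover of price at most $\sum_v(C_v-\beta_v/4)$ can be found
in polynomial time.
\end{theorem}

\begin{proof}
All edges are linked and all plans are sets, so the total share equals the price of
the union of the plans. A \emph{star} consists of a center $u$ with a plan $P_u$, and a
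possibly empty set of other vertices, called leaves. Each leaf $v$ has a plan $P_v$ and
a marked edge $e_v\in P_u\cap P_v$. The \emph{charge} of the star is
\[
\pi(P_u)+\sum_{v\text{ leaf}}\bigl(\pi(P_v)-\pi(e_v)/2\bigr).
\]
The potential of this family of plans is at most its charge.

Starting from any plans, we look for a star whose charge is less than the sum of the
current shares $s_v(z^v)$ of its vertices, and give those vertices the plans of the
star. By Theorem~\ref{thm:exchange}, this lowers $\Psi$. As $2\Psi$ is a polynomially
bounded nonnegative integer, there are polynomially many steps.

We next show how to find such a star. Fix its center $u$. For each edge $e=uv$, compute
\[
g(e)=\min\{\pi(P): P\text{ is a plan for }v,\ e\in P\}-\pi(e)/2-s_v(z^v).
\]
We must choose a plan $P_u$, and mark at most one of its edges to each neighbor, so as
to minimize $\pi(P_u)$ plus the sum of $g$ over the marked edges. All partial objective
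values are polynomially bounded multiples of $1/2$. Process the edges of $\delta(u)$
grouped by neighbor. For each partial objective value, and according to whether an edge
to the current neighbor has been marked, store the largest weight collected at $u$.
This finds the minimum, which we compare with $s_u(z^u)$.

When the search stops, the shares in every star total at most its charge. Order the
edges by price, breaking ties in a fixed way. Let each vertex $v$ with $\beta_v>0$ point
along its highest edge in $F^*$ to the other endpoint of that edge. Along a sequence of
pointers the edges never decrease in the order, so the only cycles consist of two
vertices pointing along the same edge. We can therefore color the vertices with two
colors so that every pointer joins different colors.

Choose one color. Make each vertex of that color that has a pointer a leaf of the
vertex to which it points, with the edge of the pointer marked. All other vertices are
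centers. Give every vertex $v$ the plan $F^*\cap\delta(v)$. These stars partition $V$,
and their charges total $\sum_v C_v-\frac12\sum_{v\text{ leaf}}\beta_v$. This bounds the
total share. Averaging over the two colors proves the theorem.~\end{proof}

Rounding a linear program is less safe with prices, since a fractional edge may be far
more expensive than $\beta_v$. We therefore allow each vertex only the edges below a
price threshold, and average over the threshold. Define
\[
h_v=\begin{cases}o_v/4&\text{if }C_v\leq 4o_v/3,\\ o_v&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:threshold}
Under the same assumptions, a cover of price at most
$\sum_v(C_v/2+h_v+8\beta_v/3)$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Fix $\theta\in[0,1/2]$. Call $e\in\delta(v)$ \emph{cheap} for $v$ if
$\pi(e)\leq\theta o_v$. Call $v$ \emph{kept} if it has a fractional plan of price at most
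$4o_v/3$ supported on its cheap edges. For every vertex that is not kept, buy a cheapest
set satisfying it. For the kept vertices, find a basic optimal solution of
\[
\text{minimize }\sum_e\pi(e)x_e\quad\text{subject to}\quad 0\leq x_e\leq 1,\quad
\sum_{e\text{ cheap for }v}w_v(e)x_e\geq b_v\quad(v\text{ kept}),
\]
and buy its support. The result is a cover.

The set $F^*$ meets the constraint of each kept vertex with $\beta_v\leq\theta o_v$. Take
the coordinatewise maximum of $F^*$ and the cheap fractional plans of the other kept
vertices. This shows that the value of the program is at most $\OPT$ plus $4o_v/3$ for
each kept vertex with $\beta_v>\theta o_v$.

The fractional variables of a basic solution are the columns of a nonsingular square
submatrix of the vertex constraints. They can therefore be matched to distinct
constraints in which they occur. So rounding up costs at most $\theta o_v$ for each kept
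vertex $v$.

If $v$ is not kept, then $\beta_v>\theta o_v$ or $C_v>4o_v/3$, since otherwise
$F^*\cap\delta(v)$ would be a suitable plan. In every case, the amount charged to $v$
beyond $\OPT$ is at most
\[
\frac43\,o_v\cdot\mathbf 1[\beta_v>\theta o_v]+
\begin{cases}\theta o_v&\text{if }C_v\leq 4o_v/3,\\ o_v&\text{otherwise.}\end{cases}
\]
For $\theta$ uniform in $[0,1/2]$ we have $o_v\Pr[\beta_v>\theta o_v]\leq 2\beta_v$, so the
expectation of this amount is at most $8\beta_v/3+h_v$. As $\OPT=\sum_v C_v/2$, some
$\theta$ gives the stated bound. The algorithm depends on $\theta$ only through the sets of
cheap edges. It thus suffices to try $\theta=0$ and the ratios $\pi(e)/o_v$ that lie in
$[0,1/2]$.~\end{proof}

\begin{theorem}\label{thm:priced}
With arbitrary weights and prices, $2$-Demand Cover can be approximated within $1.97$ in
deterministic polynomial time. The same holds for weighted $2$-approval control by
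deleting voters and weighted $2$-veto control by adding voters.
\end{theorem}

\begin{proof}
First assume that prices are polynomially bounded positive integers. Let
$A_0\leq\sum_v o_v$ be the price obtained by satisfying each vertex separately. Let $A_1$
and $A_2$ be the prices obtained in Theorems~\ref{thm:stars} and~\ref{thm:threshold}. The
terms in $\beta_v$ cancel in the combination
\[
6A_0+32A_1+3A_2\leq\sum_v\Bigl(\frac{67}2C_v+6o_v+3h_v\Bigr).
\]
If $C_v\leq 4o_v/3$, then $6o_v+3h_v=27o_v/4\leq 27C_v/4$. Otherwise
$6o_v+3h_v=9o_v\leq 27C_v/4$. The right side is therefore at most
$\frac{161}4\sum_v C_v=\frac{161}2\OPT$. The coefficients on the left sum to $41$, so the
cheapest of the three covers has price at most $\frac{161}{82}\OPT$.

Theorem~\ref{thm:scale} with $\varepsilon=0.003$ gives a ratio below $1.97$ for arbitrary
prices. Theorem~\ref{thm:reduce} transfers it to the two control problems.~\end{proof}

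\section{Priced $k$-Approval and $k$-Veto Elections}

We now allow any $k$. In Set Cover, if a fractional solution is multiplied by $\alpha$ and
rounded at random, an element remains uncovered with probability at most $\exp(-\alpha)$.
For a knapsack constraint, the standard Chernoff bound loses a further factor of order
$\alpha$, which leads to the term $\ln\ln k$. We show that this factor disappears when the
fractional solution dominates an average of sets that meet the constraint.

\begin{theorem}\label{thm:tail}
Consider finitely many items $e$ with positive weights $w_e$, and a demand $b$. Suppose
there is a probability distribution on the sets of weight at least $b$ under which each
item $e$ occurs with probability at most $x_e$. Let $\alpha>0$, and let $R$ contain each
item independently with probability $\min(1,\alpha x_e)$. Then
\[
\Pr[w(R)<b]\leq 28\exp(-\alpha).
\]
\end{theorem}

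\begin{proof}
Items with $\alpha x_e\geq 1$ always belong to $R$. Remove them from all sets and subtract
their weights from $b$. If $b$ is no longer positive we are done. Otherwise scale the
weights so that $b=1$, and put $p_e=\alpha x_e$. Multiplying the given distribution by
$\alpha$ yields masses $\mu_S$ on sets of weight at least $1$, with
\[
\sum_S\mu_S=\alpha,\qquad\sum_{S\ni e}\mu_S\leq p_e .
\]

Call an item \emph{heavy} if its weight exceeds $1/2$, and \emph{light} otherwise. Let
$a_0$, $a_1$, and $a_2$ be the total masses of the sets with no heavy item, exactly one,
and at least two. Let $P$ be the sum of $p_h$ over the heavy items $h$, and put
$t=P-a_1-a_2$. Since $P\geq a_1+2a_2$, we have $t\geq a_2\geq 0$, and so
\begin{equation}\label{eq:mass}
P-a_1\leq 2t,\qquad a_0+P=\alpha+t .
\end{equation}

Let $L$ be the total weight of the light items in $R$, and let $q=\Pr[L<1]$. The sets with
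no heavy item show that $\mathbb E[L]\geq a_0$. By convexity, $4^{-w}\leq 1-w$ for
$0\leq w\leq 1/2$. Markov's inequality gives
\begin{equation}\label{eq:light}
q\leq 4\,\mathbb E[4^{-L}]\leq 4\prod_{e\text{ light}}(1-p_ew_e)\leq 4\exp(-a_0).
\end{equation}

For a heavy item $h$, let $q_h=\Pr[L<1-w_h]\leq q$. The main step is to bound
$\sum_h p_hq_h$. For a light item $e$, let $L_e$ be the weight of the light items in
$R\setminus\{e\}$, and put
\[
y_e=\mathbb E\Bigl[\frac{w_e}{L_e+w_e}\cdot\mathbf 1[L_e+w_e<1]\Bigr].
\]
The event $e\in R$ is independent of $L_e$, and on that event $L=L_e+w_e$. When $L>0$, the
fractions $w_e/L$ of the light items in $R$ sum to $1$. Hence
\begin{equation}\label{eq:bias}
\sum_{e\text{ light}}p_ey_e=\Pr[0<L<1]\leq q .
\end{equation}

Let $S$ be a set of weight at least $1$ whose only heavy item is $h$, and put
$U=S\setminus\{h\}$. We claim that $q_h\leq 2\sum_{e\in U}y_e$. On the event $L<1-w_h$, we
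have both $L<1/2$ and $L<w(U)$. Then $L_e+w_e<1$ for all $e\in U$, and
\[
\sum_{e\in U}\frac{w_e}{L_e+w_e}\geq\frac{w(U)}{L+w(U)}\geq\frac12 .
\]
Taking expectations proves the claim.

Let $m_h\leq p_h$ be the mass of the sets whose only heavy item is $h$, so that
$\sum_h m_h=a_1$. Summing the claim with coefficients $\mu_S$ and using (\ref{eq:bias})
gives $\sum_h m_hq_h\leq 2q$. By (\ref{eq:mass}),
\[
\sum_h p_hq_h\leq 2q+(P-a_1)q\leq 2(1+t)q .
\]

If $w(R)<1$, then $R$ contains at most one heavy item. It contains none with probability
at most $\exp(-P)$. It contains $h$ and no other with probability at most
$p_h\exp(p_h-P)\leq 3p_h\exp(-P)$. These events are independent of $L$. Using
(\ref{eq:mass}) and (\ref{eq:light}),
\[
\Pr[w(R)<1]\leq\exp(-P)\Bigl(q+3\sum_h p_hq_h\Bigr)
\leq 7(1+t)\,q\exp(-P)\leq 28(1+t)\exp(-\alpha-t).
\]
Finally, $(1+t)\exp(-t)\leq 1$.~\end{proof}

\begin{theorem}\label{thm:general}
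There is a randomized polynomial-time algorithm for $k$-Demand Cover, with arbitrary weights
and prices and with $k$ part of the input, that always outputs a cover and has expected price
at most $(\ln k+4.4)\OPT$. The same ratio holds for weighted $k$-approval control by deleting
voters and weighted $k$-veto control by adding voters.
\end{theorem}

\begin{proof}
Choose a rational $\alpha$ with $\ln(28k)\leq\alpha\leq\ln(28k)+0.01$, put
$\varepsilon=1/(100(\alpha+1))$, and scale the prices as in Theorem~\ref{thm:scale}. The
configuration linear program has a nonnegative variable $x_e$ for each edge, and a nonnegative
variable $\lambda_{v,S}$ for each set $S\subseteq\delta(v)$ satisfying $v$. It minimizes
$\sum_e\pi(e)x_e$ subject to
\[
\sum_S\lambda_{v,S}=1\quad(v\in V),\qquad
\sum_{S\ni e}\lambda_{v,S}\leq x_e\quad(v\in V,\ e\in\delta(v)).
\]
Its value is at most $\OPT$.

The dual maximizes $\sum_v\eta_v$ subject to $\gamma\geq 0$, $\sum_v\gamma_{v,e}\leq\pi(e)$, and
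$\eta_v\leq\sum_{e\in S}\gamma_{v,e}$ for every such pair $(v,S)$. Separating the last constraints
is a minimum knapsack problem. A fully polynomial approximation scheme for it either finds a
violated constraint or shows that $(\eta/(1+\varepsilon),\gamma)$ meets them all. By the standard
use of the ellipsoid method with approximate separation (see~\cite{CV02}), we obtain in polynomial
time a feasible primal solution of price at most $(1+\varepsilon)\OPT$.

Choose each edge independently with probability $\min(1,\alpha x_e)$. Then, for each vertex that
is not satisfied, add a cheapest set satisfying it. By Theorem~\ref{thm:tail}, the expected price
is at most
\[
\alpha(1+\varepsilon)\OPT+28\exp(-\alpha)\sum_v o_v\leq(1+\varepsilon)(\alpha+1)\OPT .
\]
Including the loss from scaling, the ratio is at most
$(1+\varepsilon)^2(\alpha+1)\leq\alpha+1.03<\ln k+4.4$. Theorem~\ref{thm:reduce} gives the
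statements about elections.~\end{proof}

\section{Resistance to Approximation}

We finish by showing that some constant loss is unavoidable, already without prices and for $k=2$.
The reduction offers a choice between one heavy edge and three light ones, in the spirit of the
NP-hardness proofs in~\cite{FHH15,BT16}.

We use the following consequence of~\cite{Kan91,ALMSS}. There is a constant $\gamma>0$ such that,
given a family of triples in which every element occurs at most three times, it is NP-hard to find
a subfamily of disjoint triples whose size is at least $1-\gamma$ times the maximum.

\begin{theorem}\label{thm:hard}
There is a constant $\varepsilon_0>0$ such that unpriced $2$-Demand Cover is NP-hard to approximate
within $1+\varepsilon_0$, even if each edge has the same weight, $1$ or $3$, at both endpoints. The
same ratio is NP-hard for the unpriced cases of weighted $2$-approval control by deleting voters and
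weighted $2$-veto control by adding voters.
\end{theorem}

\begin{proof}
Suppose there are $s$ triples whose union has $N\leq 3s$ elements, and let $\nu$ be the largest
number of disjoint triples. Each triple meets at most six others, so $\nu\geq s/7$.

Create a vertex of demand $1$ for each element and a vertex of demand $3$ for each triple. Join each
triple to its elements by edges of weight $1$. Give each triple one further edge of weight $3$, and
give each element further edges of weight $1$ until its degree is four. Each further edge ends at a
new vertex of demand zero.

A family $M$ of disjoint triples gives a cover of size $s+N-|M|$. Take the light edges of the triples
in $M$, the heavy edges of the other triples, and one edge at each element still uncovered.

Conversely, let $F$ be a cover, let $Q$ be the set of triples whose heavy edge is not in $F$, and let
$U$ be the union of these triples. All light edges of the triples in $Q$ belong to $F$, so
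\[
|F|\geq(s-|Q|)+3|Q|+(N-|U|).
\]
A maximal disjoint subfamily $M\subseteq Q$ satisfies $|U|\leq 3|M|+2(|Q|-|M|)$. Hence
$|F|\geq s+N-|M|$. It follows that $\OPT=s+N-\nu\leq 28\nu$. A cover within $1+\varepsilon_0$ of the
optimum thus yields $(1-28\varepsilon_0)\nu$ disjoint triples, and we take $\varepsilon_0=\gamma/28$.

For the elections, the candidates are all the vertices together with $p$ and $p'$. In $2$-approval,
each edge is a voter of that weight who approves of its endpoints, and one more voter of weight $3$
approves of $\{p,p'\}$. Triples have score $6$, elements have score $4$, and all other candidates have
score at most $3$. The leads over $p$ are exactly the demands.

In $2$-veto, one established voter of weight $4$ vetoes $\{p,p'\}$, and for each vertex $v$ an
established voter of weight $4-b_v$ vetoes $\{v,p'\}$. Each edge is a voter of that weight who may be
added and who vetoes its endpoints. In both elections, the reduction of Theorem~\ref{thm:reduce}
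returns the covering instance above.~\end{proof}

\section{\uppercase{Results and Discussion}}

Weights make voter deletion in $2$-approval hard to solve exactly, but they do not stop a chair from
exploiting voters who affect two rivals at once. The same is true of voter addition in $2$-veto, and
of every covering program with two nonzero entries per column. For large $k$, arbitrary weights add
only a constant to the classical Set Cover ratio. Improving Theorem~\ref{thm:general} by an amount
that grows with $k$ would therefore also improve that ratio for Set Cover.

We have not determined the optimal ratios for $k=2$. Unless $\mathrm{P}=\mathrm{NP}$, the threshold for
unpriced $2$-Demand Cover lies between $1+\varepsilon_0$ and $5/3$. With prices it lies between
$17/16$~\cite{PC11} and $1.97$. Our algorithms never use the fact that a voter has the same weight at
both endpoints, so Lin's problem may admit a better ratio than the general one. The algorithm of
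Theorem~\ref{thm:unpriced} is also slow, since the exponent of its running time grows polynomially
with $1/\varepsilon$.

Our results do not cover adding voters in $k$-approval or deleting voters in $k$-veto. There each
useful voter helps $p$ against all but $k-1$ rivals, so the covering program is dense and the methods
above do not apply.

\end{document}
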